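# On Constant-Size Words with Read and Write, the Space Hierarchy for Synchronization Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellen, Gelashvili, Shavit, and Zhu rank sets of synchronization instructions by the number of memory locations that $n$ processes need to solve obstruction-free $n$-valued consensus. On locations of unbounded size, compare-and-swap needs one location, while read and write need $n$. We show that this separation disappears when each location holds a constant number of bits. Every set of single-location instructions then needs $\Omega(n)$ locations, and $O(n)$ read/write bits are enough. Hence every such set that includes read and write has complexity $\Theta(n)$. The upper bound refutes their conjecture that read/write bits have complexity $\Theta(n\log n)$.

More generally, we give an obstruction-free implementation of any deterministic object with a $b$-bit state from $O(n+b)$ read/write bits, by treating delayed writes as errors in a codeword. For $b\ge\log_2 n$, no set of single-location instructions on constant-size words does asymptotically better, even for consensus on $b$-bit values. We also show that the hierarchy for unbounded locations is not robust. Registers and sticky bits each have complexity $\Theta(n)$, but together they have complexity $\Theta(\log n)$.

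## 1 Introduction

Herlihy's Consensus Hierarchy [Her91] is useful largely because consensus is universal: objects that solve it can, together with registers, implement any other object. Ellen, Gelashvili, Shavit, and Zhu [EGSZ16] observed that consensus numbers are misleading when different instructions can be applied to the same location. They proposed ranking an instruction set $\mathcal I$ by $\mathcal{SP}(\mathcal I,n)$, the number of locations supporting $\mathcal I$ that $n$ processes need to solve obstruction-free $n$-valued consensus. For compare-and-swap this number is 1. For read and write it is $n$ [Zhu16, EGZ18].

They left open whether their hierarchy has a universality theorem, what happens when the size of a location is taken into account, and which combinations of instructions save space. For single-bit read/write locations, they obtained an $O(n\log n)$ upper bound by running $\lceil\log_2 n\rceil$ instances of Bowman's binary consensus algorithm [Bow11]. They conjectured that this is optimal.

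To see why size matters, consider a *sticky bit* [Plo89], which is a location that supports

- $\mathit{read}()$, and
- $\mathit{stick}(x)$, for $x\in\{0,1\}$, which stores $x$ if the location contains $\bot$, and returns nothing.

One sticky bit solves binary consensus for any number of processes. So $\lceil\log_2 n\rceil$ of them let the processes agree on a string as long as an input. However, the bits of this string may come from different processes, and the string need not be anyone's input. To avoid this, a process has to pass its whole input to the others through small locations that delayed processes may still modify. We show that this alone takes linear space, whichever instructions the locations support.

Earlier linear lower bounds in the hierarchy concern particular weak instructions. For example, Ovens [Ove23] proved that consensus needs $n-2$ readable binary swap objects, and $\Omega(n/q)$ historyless objects with $q$ values. These bounds hold for binary consensus, so they cannot extend to sticky bits or compare-and-swap. Afek and Stupp [AS94] showed that the size of a compare-and-swap object limits the number of processes that can use it for wait-free leader election, even with unlimited registers.

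On the algorithmic side, the closest result is by Wei and Yavari [WY26]. They give a wait-free implementation of a $b$-bit *single-writer* register with $n$ readers from $O(n+b)$ bits. We obtain the same additive bound, with obstruction-free progress, for arbitrary objects that all processes may update.

### 1.1 Our Results

Table 1 summarizes our bounds. Throughout, each instruction acts on a single location.

In Section 3, we prove that $n$-valued $k$-set agreement needs at least $(n-k)/(q(q-1))$ locations with $q$ values each, for every instruction set. Consensus is the case $k=1$.

In Section 4, we implement any deterministic object with $m$ states from $23n+4\lceil\log_q m\rceil$ read/write registers with $q$ values each. The implementation is linearizable and obstruction-free. Combining the two sections gives our main result, Theorem 4.10. For every fixed instruction set on finitely many values that can read and write a bit,

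$$\mathcal{SP}(\mathcal I,n)=\Theta(n).$$

For these sets, consensus is also universal with respect to space. If $m\ge n$, every deterministic object with $m$ states can be implemented within a constant factor of the space needed for $m$-valued consensus.

In Section 5, we show that the lower bound of Section 3 is tight for sticky bits, up to an additive logarithm. We then prove that sticky bits and unbounded registers together have complexity $\Theta(\log n)$. We know of no earlier instruction set whose complexity was proved to be both unbounded and $n^{o(1)}$.

| Instructions | Values per location | Previous bounds | This paper |
|---|---|---|---|
| any set | $q$ | $\log_q n$ (lower, by counting) | $\frac{n-1}{q(q-1)}$ (lower) |
| any set containing read and write | constant | $\Omega(\log n)$, $O(n\log n)$ | $\Theta(n)$ |
| read, write(0), write(1) | 2 | $n$ (lower), $O(n\log n)$ | $\Theta(n)$ |
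| read, test-and-set, reset | 2 | $n-2$ (lower), $O(n\log n)$ | $\Theta(n)$ |
| read, stick(0), stick(1) | 3 | | $n/2+O(\log n)$ |
| read, write($x$), stick(0), stick(1) | unbounded | $O(\log n)$ | $\Theta(\log n)$ |

*Table 1: Bounds on $\mathcal{SP}(\mathcal I,n)$.*

The collapse concerns $n$-valued consensus, which defines the hierarchy. The sticky bit shows that it fails for binary consensus. The constant in the lower bound must also depend on the word size. On $w$-bit words, $w\ge2$, the best instruction set needs between $(n-1)/4^w$ and $2\lceil n/(2^w-1)\rceil$ locations (Corollary 5.2).

## 2 Model

We use the model of [EGSZ16]. There are $n\ge2$ asynchronous processes $p_0,\dots,p_{n-1}$. In a *step*, a process atomically applies one instruction to one location and then does any amount of local computation. The instruction and the value of the location determine the new value and the response. A process is *poised* to apply the instruction of its next step. A *configuration* gives the state of each process and the value of each location, and $C\alpha$ is the configuration reached by execution $\alpha$ from $C$. An algorithm may choose the initial values of its locations, but they cannot depend on the inputs.

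A *transition* of an instruction set is a pair $(a,b)$ of distinct values such that some instruction changes $a$ to $b$. The set is *bounded* if its locations have finitely many possible values. With $q$ values there are at most $q(q-1)$ transitions.

An instruction set is *writable* if there are two values, which we call 0 and 1, and three instructions that act on these values as $\mathit{read}()$, $\mathit{write}(0)$, and $\mathit{write}(1)$. Any response from the last two is ignored. Examples are read with write, read with swap, and read with test-and-set and reset. Compare-and-swap is also writable, using the arguments $(0,0)$, $(1,0)$, and $(0,1)$.

In *$m$-valued $k$-set agreement*, where $m\ge2$, each process has an input in $\{0,\dots,m-1\}$. Each decision must be the input of some process (*validity*), and at most $k$ different values may be decided. *Consensus* is the case $k=1$, and *$n$-consensus* is consensus with $m=n$.

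A *deterministic object* has a set of states, an initial state, and a function $\delta$ that maps a state and an operation to a new state and a response. An implementation is *linearizable* if each completed operation, and possibly some pending ones, can be assigned a point in its execution interval so that applying these operations in that order gives the observed responses.

All algorithms are required to be *obstruction-free*. That is, from every reachable configuration, a process that runs alone eventually decides or finishes its operation.

## 3 Arbitrary Instructions on Bounded Words

We run the processes one after another and stop a process whenever it is about to change a location in a new way. The stopped processes can then reproduce the effect of any later process on the memory. As a result, nobody can be sure that any other particular process has participated.

Leaving processes poised for later use is familiar from covering arguments, in particular from Gelashvili's reserving executions [Gel15]. Afek and Stupp [AS94] also suspend processes at the transitions of a bounded object. Here the stopped processes are used to contradict validity.

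Fix an algorithm for $m$-valued $k$-set agreement, and let $h=\min\{n,m\}$. A *move* is a triple $(j,a,b)$, where $j$ is a location and $(a,b)$ is a transition. A step *makes* this move if it changes location $j$ from $a$ to $b$.

Let $C_0$ be the initial configuration in which $p_i$ has input $i$ for $i<h$, and all other processes have input 0. Initially, no move is *reserved*. For $i=0,\dots,h-1$, let $\alpha_i$ be the shortest solo execution of $p_i$ from $C_i$ after which either

- $p_i$ has decided, or
- the next step of $p_i$ would make a move that is not reserved.

This execution exists by obstruction-freedom. In the second case, $p_i$ *reserves* that move without making it. Let $C_{i+1}=C_i\alpha_i$. Each move is reserved by at most one process, and each process reserves at most one move.

**Lemma 3.1.** *For each $i<h$, there is an execution $\beta_i$ from $C_i$ by processes in $\{p_0,\dots,p_{i-1}\}$ such that every location has the same value in $C_i\beta_i$ as in $C_i\alpha_i$.*

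*Proof.* Consider a location $j$. Form a directed graph on its values, with an edge $(a,b)$ whenever one of $p_0,\dots,p_{i-1}$ has reserved $(j,a,b)$. Every move made in $\alpha_i$ was reserved by one of these processes. So the graph contains a walk from the value of $j$ in $C_i$ to its value in $C_i\alpha_i$. Hence it contains a simple path, possibly empty, with the same endpoints.

For each edge $(a,b)$ of this path in order, let the process that reserved $(j,a,b)$ take one step. This process has taken no step since making its reservation, so it is still poised to apply an instruction that changes $a$ to $b$. By induction along the path, location $j$ contains $a$ before the step and $b$ after it.

Let $\beta_i$ do this for each location in turn. No move occurs twice, so no process is needed twice. ∎

**Lemma 3.2.** *If $p_i$ has decided in $C_{i+1}$, then it has decided $i$.*

*Proof.* Suppose it has decided $v\ne i$. We find an execution from $C_0$ in which $p_i$ decides $v$ and no process with input $v$ takes a step.

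If $v>i$, then $\alpha_0\cdots\alpha_i$ is such an execution. If $v<i$, consider

$$\alpha_0\cdots\alpha_{v-1}\,\beta_v\,\alpha_{v+1}\cdots\alpha_i .$$

By Lemma 3.1, the memory is the same in $C_v\beta_v$ and $C_v\alpha_v$. Processes $p_{v+1},\dots,p_i$ are in their initial states in both. So this is an execution in which $p_i$ decides $v$. Only processes in $\{p_0,\dots,p_i\}-\{p_v\}$ take steps in it.

Now give every process with input $v$ some other input. The same execution can occur from the new initial configuration, which contradicts validity. ∎

**Theorem 3.3.** *Suppose an obstruction-free algorithm solves $m$-valued $k$-set agreement among $n$ processes using $s$ locations, whose instruction set has $t$ transitions. Then*

$$st\ \ge\ \min\{n,m\}-k .$$

*In particular, $\mathcal{SP}(\mathcal I,n)\ge (n-1)/(q(q-1))$ for every instruction set $\mathcal I$ on $q\ge2$ values.*

*Proof.* There are $st$ moves, so at least $h-st$ of the processes $p_0,\dots,p_{h-1}$ have decided in $C_h$. By Lemma 3.2, their decisions are distinct. Thus $h-st\le k$. ∎

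The proof does not require a read instruction. It also applies when different locations support different instructions, with $st$ replaced by the total number of moves.

When $m$ is large, we need the following counting bound as well.

**Observation 3.4.** *If $m$-valued consensus is solved using $s$ locations with $q$ values each, then $q^s\ge m$.*

*Proof.* Give $p_0$ input $v$ and everyone else input 0. Running alone, $p_0$ decides $v$, since it cannot rule out that all inputs are $v$. If $p_1$ then runs alone, it also decides $v$. The initial state of $p_1$ does not depend on $v$. So $p_0$ leaves different memory contents for different values of $v$. ∎

## 4 Read and Write

In this section, locations are read/write registers with $q\ge2$ values. Fix a deterministic object with at most $m$ states. Its state may span many registers, so a process can be interrupted partway through writing it. One remedy is to give each process its own copy of the state, but this multiplies the space by $n$.

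We keep only two copies. A process works on them while holding a lock that any other process can take away, and it checks the lock between consecutive accesses. After losing the lock, it can therefore perform at most one more write to the copies before it tries again. Nobody knows where or when these writes will land. However, there are at most $n-1$ of them, so an error-correcting code can absorb them.

Several ingredients are known. Multiple buffers and handshake flags go back to Peterson [Pet83], and one toggle bit per process is used to recognize completed operations in [Her93]. Harris and Fraser [HF05] studied revocable locks, with system support for displacing the holder. Racing counters [AH90, EGSZ16] rely on each process having at most one outdated step. Codes have been used in distributed storage to tolerate failures of base objects [SCCK16]. Our registers never fail, and the errors come from asynchrony.

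### 4.1 A Universal Construction

We use the following form of Gilbert's bound [Gil52].

**Lemma 4.1.** *For every $M\ge1$, there are $M$ words of length $N=2\lceil\log_q M\rceil+8(n-1)$ over $q$ letters, any two of which differ in at least $2n-1$ positions.*

*Proof.* Let $d=2n-2$ and $z=1/(\sqrt q+1)$. Then $q^{-2}\le z\le1$ and $1+(q-1)z=\sqrt q$. The number of words within distance $d$ of a given word is

$$\sum_{i\le d}\binom Ni(q-1)^i\ \le\ z^{-d}\bigl(1+(q-1)z\bigr)^N\ \le\ q^{2d+N/2}.$$

Repeatedly choose a remaining word and discard all words within distance $d$ of it. At least $q^{N/2-2d}\ge M$ words are chosen. ∎

A *record* is a pair $(x,a)$, where $x$ is a state of the object and $a\in\{0,1\}^n$. The bit $a[p]$ will be the parity of the number of operations by $p$ that have taken effect. The initial record $R_0$ consists of the initial state and $n$ zeros. Using Lemma 4.1 with $M=m2^n$, assign each record $R$ its own codeword $\mathrm{Enc}(R)$, of length $N\le 2\lceil\log_q m\rceil+10n$.

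The shared memory consists of

- an array $F$ of $n$ *flags*, initially 0,
- a *selector* array $S$ of $2n-1$ bits, initially 0, and
- two *buffers* $B_0$ and $B_1$ of $N$ registers each, initially containing $\mathrm{Enc}(R_0)$.

Each process also has a local bit $e$, initially 0, which persists between operations.

**Algorithm 1.** Code for process $p$ to perform operation $op$.

```
 1  e ← 1 − e
 2  loop
 3      F[p] ← 1
 4      for each process p' ≠ p:  F[p'] ← 0
 5      read S;  c ← the majority of the values read
 6      write c to every entry of S
 7      read B_c;  (x, a) ← a record whose codeword is nearest to the word read
 8      if a[p] = e then return r
 9      (x, r) ← δ(x, op);  a[p] ← e
10      write Enc(x, a) to B_{1−c}
11      write 1 − c to every entry of S
```

Arrays are accessed one entry at a time. In addition, $p$ performs a *check* after line 4 and after every individual read or write in lines 5–11. A check reads $F[p]$ and *succeeds* if it gets 1. If a check fails, $p$ goes directly to line 3.

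An iteration of the loop is called an *attempt*. An attempt *completes* one of lines 5, 6, 7, 10, and 11 when the check after its last access on that line succeeds. Every write to $S$, $B_0$, or $B_1$ is the first step of its process after a successful check. We say that the write is *issued* at that check. It may be performed much later.

### 4.2 Correctness

Fix a finite execution. Its steps occur at times $1,2,\dots$, and time 0 refers to the initial configuration. If an attempt has a successful check, its *reign* is the interval from its first successful check to its last.

**Lemma 4.2.** *The reigns of different attempts are disjoint.*

*Proof.* This is clear for attempts by the same process. Let $A$ and $A'$ be attempts by different processes $p$ and $p'$, both with reigns, where $A$ performs line 3 first. Then $A'$ writes 0 to $F[p]$ after $A$ performs line 3 and before the reign of $A'$ begins. The flag remains 0 until $p$ starts another attempt. So all successful checks of $A$ precede this write. ∎

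The next lemma bounds the damage done by delayed writes. A write to position $j$ of an array *agrees with* a word $y$ if it writes $y[j]$.

**Lemma 4.3.** *Suppose an attempt completes line 6 or line 10 at time $u$, having written the word $y$ to the array $X$. Alternatively, suppose $u=0$ and $X\in\{S,B_0,B_1\}$ initially contains $y$. If every write to $X$ issued in $[u,u')$ agrees with $y$, then there is a set of at most $n-1$ positions outside of which $X$ equals $y$ throughout $[u,u']$.*

*Proof.* If $u=0$, then $X$ does not change by time $u'$. Otherwise, let $p$ perform the attempt, and let $u^-$ be the time at which it issued the first write of the line. The interval $[u^-,u]$ lies in its reign. By Lemma 4.2, no other attempt issues a write in this interval.

Consider a write to $X$ that is performed in $[u^-,u']$ and disagrees with $y$. It must have been issued before $u^-$, by a process other than $p$. It is therefore the first step of that process after $u^-$. So there are at most $n-1$ such writes.

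Every position $j$ that these writes miss receives $y[j]$ from $p$ during $[u^-,u]$ and keeps this value through time $u'$. ∎

Let $A_1,A_2,\dots$ be the attempts that complete line 6, at times $u_1<u_2<\cdots$. Let $c_i$ be the value of $c$ in $A_i$, and set $u_0=0$ and $c_0=0$. *Epoch $i$* is the interval $[u_i,u_{i+1})$, or the rest of the execution if there is no $u_{i+1}$.

By Lemma 4.2, the reign of $A_i$ ends in epoch $i$. This gives the following observation.

**Observation 4.4.** *No write on line 10 or 11 is issued in epoch 0. For $i\ge1$, every such write issued in epoch $i$ belongs to $A_i$.*

We now show that the selector switches only after the other buffer has been filled.

**Lemma 4.5.** *If $c_{i+1}\ne c_i$, then $i\ge1$ and $A_i$ completes line 10.*

*Proof.* Suppose not. By Observation 4.4, no write on line 11 is issued in epoch $i$.

Let $u'$ be the first time after $u_i$ at which some attempt $A$ completes line 5 with $c\ne c_i$. The reign of $A_{i+1}$ begins after $u_i$, so $u'$ exists and $u'<u_{i+1}$.

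Every write to $S$ issued in $[u_i,u')$ is on line 6 of an attempt other than $A_i$. By Lemma 4.2, the reign of that attempt begins after $u_i$. It therefore completed line 5 after $u_i$ and before $u'$. By the choice of $u'$, it writes $c_i$.

By Lemma 4.3, at least $n$ of the $2n-1$ entries of $S$ contain $c_i$ throughout $[u_i,u']$. The reign of $A$ also begins after $u_i$, so all its reads on line 5 occur in this interval. Thus $A$ obtains majority $c_i$, a contradiction. ∎

Define records $R_1,R_2,\dots$ as follows. If $c_{i+1}=c_i$, let $R_{i+1}=R_i$. Otherwise, let $R_{i+1}$ be the record that $A_i$ encoded on line 10, and say that $A_i$ is *installed* at time $u_{i+1}$. Note that $u_{i+1}$ is the only time at which $A_i$ can be installed.

**Lemma 4.6.** *If $A_i$ completes line 7, it obtains the record $R_i$.*

*Proof.* Let $c=c_i$, and let $j$ be the smallest index such that $c_j=c_{j+1}=\dots=c_i$. Then $R_j=R_i$. By Observation 4.4, every buffer write issued in epochs $j,\dots,i$ is to $B_{1-c}$.

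If $j=0$, then $B_c$ initially contains $\mathrm{Enc}(R_i)$. If $j>0$, then, by Lemma 4.5, $A_{j-1}$ completes line 10 in epoch $j-1$, having written $\mathrm{Enc}(R_i)$ to $B_c$. By Observation 4.4, no buffer write is issued in the rest of that epoch.

In either case, Lemma 4.3 applies to $B_c$ through the end of epoch $i$. The reads of $A_i$ on line 7 occur in epoch $i$. So the word it reads differs from $\mathrm{Enc}(R_i)$ in at most $n-1$ positions, and from every other codeword in at least $n$ positions. ∎

**Lemma 4.7.** *Algorithm 1 is linearizable.*

*Proof.* Call $R_i$ the *current record* during epoch $i$. By Lemma 4.6, installing an attempt by $p$ applies its operation to the state in the current record and sets $a[p]$ to that operation's value of $e$. The other bits of $a$ are unchanged.

Fix a process $p$. We prove the following by induction on its operations.

1. At most one attempt of the operation is installed.
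2. If the operation returns, then one of its attempts has already been installed, and it returns the response computed by that attempt.

Consider an operation with bit $e$. By the induction hypothesis and the initialization, the current record has $a[p]=1-e$ when the operation begins. Also, no attempt of an earlier operation by $p$ is installed after this point. So $a[p]=1-e$ in the current record until an attempt of this operation is installed. By Lemma 4.6, the test on line 8 fails until then.

Let $A_i$ be the first attempt of the operation to be installed, if there is one. From epoch $i+1$ until the operation ends, the current record has $a[p]=e$. Any later attempt of the operation that completes line 7 is $A_j$ for some $j\ge i+1$. By Lemma 4.6, it returns on line 8. Thus the operation never performs line 9 after $A_i$. No later attempt of the operation is installed, and $r$ keeps the value computed by $A_i$. This proves both claims.

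Linearize each operation that has an installed attempt at the time of the installation. This time lies in the operation's execution interval. The successive states in the current record, and the responses returned, are those obtained by applying $\delta$ in this order. ∎

**Lemma 4.8.** *From any reachable configuration, a process running alone finishes its operation in $O(n+N)$ steps.*

*Proof.* An attempt takes $O(n+N)$ steps. Once the process starts a new attempt, all its checks succeed. If this attempt does not return, it is some $A_i$, and it leaves $1-c_i$ in every entry of $S$. The next attempt is then $A_{i+1}$, with $c_{i+1}=1-c_i$. So $A_i$ is installed, and $A_{i+1}$ returns by Lemma 4.6. ∎

The algorithm uses $3n-1+2N$ registers, so we have proved the following.

**Theorem 4.9.** *For all $n,q\ge2$, every deterministic object with at most $m$ states has a linearizable, obstruction-free implementation for $n$ processes from at most $23n+4\lceil\log_q m\rceil$ read/write registers with $q$ values each. An operation running alone finishes in $O(n+\log_q m)$ steps.*

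### 4.3 The Collapse

Consensus on $m$ values is solved by an object with $m+1$ states that remembers and returns the first value proposed. Hence it can be solved using $O(n+\log_q m)$ registers with $q$ values. This is optimal up to an absolute constant for all $n,m,q\ge2$, by Observation 3.4 and the lower bound of $n$ registers in [EGZ18]. Theorem 3.3 lets us replace registers by any bounded, writable instruction set.

**Theorem 4.10.** *Let $\mathcal I$ be a bounded, writable set of single-location instructions. The following hold for obstruction-free algorithms, with constants depending only on the number of values per location.*

1. *$\mathcal{SP}(\mathcal I,n)=\Theta(n)$.*
2. *For $m\ge n$, the space complexity of $m$-valued consensus is $\Theta(n+\log m)$. Every deterministic object with at most $m$ states can be implemented within a constant factor of this space.*
3. *For $1\le k\le n-\log_2 n$, the space complexity of $n$-valued $k$-set agreement is $\Theta(n-k)$.*

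*Proof.* The lower bounds follow from Theorem 3.3 and Observation 3.4. Since $\mathcal I$ is writable, each location can serve as a read/write bit. So the upper bounds in parts 1 and 2 follow from Theorem 4.9 with $q=2$.

For part 3, use the standard reduction in which $k-1$ processes decide their own inputs and the other $n-k+1$ solve consensus. This takes $O(n-k+\log n)=O(n-k)$ locations. ∎

In particular, $\mathcal{SP}(\{\mathit{read}(),\mathit{write}(0),\mathit{write}(1)\},n)=\Theta(n)$, contrary to the conjecture in [EGSZ16]. The same bound holds for $\{\mathit{read}(),\textit{test-and-set}(),\mathit{reset}()\}$.

## 5 Sticky Bits

### 5.1 Sticky Locations Alone

For $q\ge3$, let $\mathcal K_q$ consist of $\mathit{read}()$ and $\mathit{stick}(x)$ for $x\in\{0,\dots,q-2\}$, acting on the values $\{\bot,0,\dots,q-2\}$. Thus $\mathcal K_3$ describes a sticky bit.

**Theorem 5.1.** *For all $q\ge3$,*

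$$\frac{n-1}{q-1}\ \le\ \mathcal{SP}(\mathcal K_q,n)\ \le\ \left\lceil\frac n{q-1}\right\rceil+\lceil\log_{q-1}n\rceil .$$

*Proof.* There are $q-1$ transitions, so the lower bound follows from Theorem 3.3.

For the upper bound, split the possible inputs into $\lceil n/(q-1)\rceil$ blocks of size at most $q-1$, with one location per block. Write each input with $d=\lceil\log_{q-1}n\rceil$ digits in base $q-1$, and add one location per digit. All locations initially contain $\bot$.

A process first sticks the index of its input within its block into that block's location. Call a value *registered* if the location of its block contains its index. A registered value is an input and stays registered. After a process takes its first step, at least one value is registered.

The process then performs rounds $i=1,\dots,d$. In round $i$, it reads the block locations and chooses a registered value whose first $i-1$ digits match the first $i-1$ digit locations. It sticks the $i$th digit of this value into the $i$th digit location, and then reads that location. For $i>1$ a suitable value exists, namely the one chosen by the process that filled digit location $i-1$.

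For the same reason, the $d$ digit locations finally spell a registered value. Every process decides this value. ∎

**Corollary 5.2.** *For $w\ge2$, the minimum of $\mathcal{SP}(\mathcal I,n)$ over all sets $\mathcal I$ of single-location instructions on $w$-bit words lies between $(n-1)/4^w$ and $2\lceil n/(2^w-1)\rceil$.*

*Proof.* Apply Theorems 3.3 and 5.1 with $q=2^w$. For $j=\lceil n/(q-1)\rceil$, we have $(q-1)^j\ge j(q-1)\ge n$, so $\lceil\log_{q-1}n\rceil\le j$. ∎

Thus, for any fixed $0<\varepsilon\le1$, words of $\Theta(\log n)$ bits are necessary and sufficient for some instruction set to solve $n$-consensus in $O(n^{1-\varepsilon})$ locations.

### 5.2 Sticky Bits and Registers

Now let locations hold values in $\mathbb N\cup\{\bot\}$ and support

$$\mathcal J=\{\mathit{read}(),\ \mathit{stick}(0),\ \mathit{stick}(1)\}\cup\{\mathit{write}(x):x\in\mathbb N\}.$$

One sticky bit solves binary consensus. So the standard bit-by-bit construction [EGSZ16, Lemma 5.2] solves $n$-consensus using $\lceil\log_2 n\rceil$ sticky bits and $2\lceil\log_2 n\rceil-2$ registers.

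We prove a matching lower bound. Counting does not help, since one location can hold an entire input. Instead, following the approach of Afek and Stupp [AS94], we simulate several executions of a consensus algorithm at once to obtain a set agreement algorithm. Registers can solve obstruction-free set agreement, so the simulation has to use few registers for this to give a bound. We rely on the following result.

**Theorem 5.3** ([EGZ18], Corollary 33 of the arXiv version, with $x=1$). *For $1\le k<n$, obstruction-free $k$-set agreement among $n$ processes, with more than $k$ possible inputs, requires at least $\lceil n/k\rceil$ read/write registers of unbounded size.*

Their reduction uses only the inputs of $k+1$ simulators, which is why $k+1$ possible inputs suffice.

Let $\mathcal A$ be an $n$-consensus algorithm that uses locations $1,\dots,s$ supporting $\mathcal J$. A *label* is a partial function from $\{1,\dots,s\}$ to $\{0,1\}$, viewed as a set of pairs. There are $3^s$ labels. Two labels are *compatible* if their union is a label. A label records which bit a process regards as having been stuck first at each location.

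The simulation uses the following $(s+1)3^s$ registers.

- For each label $\tau$, there is a flag that can be *raised* and is never lowered. Initially no flag is raised. We call $\tau$ raised when its flag is.
- For each location $j$ and label $\tau$, there is a register $D[j,\tau]$. Initially $D[j,\emptyset]$ contains the initial value of location $j$, and the others contain $\bot$.

By attaching process identifiers and sequence numbers to writes, the double collect algorithm [AAD+93] provides a linearizable, obstruction-free *scan* of these registers. We treat scans as atomic.

Each process keeps its state in $\mathcal A$ and a label $\tau$, initially empty. To simulate a step on location $j$, it first performs a scan. While some label raised in the scan is compatible with $\tau$ but not contained in it, the process replaces $\tau$ by their union, choosing among such labels in a fixed order. It then continues according to the instruction.

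- For $\mathit{write}(x)$, it writes $x$ to $D[j,\tau]$.
- For $\mathit{stick}(x)$, it does nothing if $\tau(j)$ is defined. Otherwise, it adds $(j,x)$ to $\tau$ and raises the resulting label.
- For $\mathit{read}()$, it takes a largest label $\tau'\subseteq\tau$ such that $D[j,\tau']\ne\bot$ in the scan, and uses that value as the response. If there is no such label, the response is $\tau(j)$, or $\bot$ if $\tau(j)$ is undefined.

A process decides when its simulated state in $\mathcal A$ decides.

Fix an execution of the simulation and a total function $\sigma:\{1,\dots,s\}\to\{0,1\}$. A *$\sigma$-step* is a simulated step that has performed its last access to shared memory and ends with a label contained in $\sigma$. Labels only grow, so the $\sigma$-steps of a process form a prefix of its simulated steps.

**Lemma 5.4.** *The $\sigma$-steps can be assigned points in their execution intervals so that, in this order, they form an execution of $\mathcal A$ with the same inputs.*

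*Proof.* Let $U(u)$ be the union of the labels contained in $\sigma$ that have been raised by time $u$. It only grows with $u$. We first show:

$(\ast)$ If a process scans at time $u$ and its label after taking the unions is $\tau\subseteq\sigma$, then $\tau=U(u)$.

Indeed, $\tau$ is a union of raised labels, each contained in $\sigma$, so $\tau\subseteq U(u)$. Conversely, each raised label contained in $\sigma$ is compatible with $\tau$, so it is contained in $\tau$ when the process stops taking unions. In particular, the labels of the $\sigma$-writes form a chain under inclusion.

Call a $\sigma$-write to location $j$ *late* if, before it writes to its register, some $\sigma$-write to $j$ with a strictly larger label has done so. Assign points as follows.

- A read, or a stick that raises no flag, is placed at its scan.
- A stick that raises a flag is placed at the time it does so.
- A write that is not late is placed at the time it writes to its register.
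- A late write is placed immediately before the first $\sigma$-write $W$ to the same location with a strictly larger label.

In the last case, $W$ is not late, because it is the first such write. Moreover, $W$ follows the scan of the late write. This is because, by $(\ast)$, $U$ is larger at the scan of $W$ than at the scan of the late write. So every point lies in the interval of its step.

Only reads have responses, so it remains to check them. Consider a $\sigma$-read of location $j$ with its scan at time $u$. By $(\ast)$, its label is $\tau=U(u)$. Every $\sigma$-write performed before $u$ has a label contained in $\tau$. Conversely, every write to a register $D[j,\tau']$ with $\tau'\subseteq\tau$ belongs to a $\sigma$-write.

First suppose some $\sigma$-write to $j$ is performed before $u$. The read returns the value of the last one performed among those with the largest label. This is the last write to $j$ before $u$ that is not late. Each late write is placed immediately before a write to the same location that is not late. So the read returns the value of the last write to $j$ placed before it. Sticks have no effect after a write, so this response is correct.

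Now suppose no $\sigma$-write to $j$ is performed before $u$. Then none is placed before $u$. If the initial value of $j$ is not $\bot$, the read correctly returns it from $D[j,\emptyset]$. Otherwise, the correct response is the argument of the first stick to $j$ placed before $u$, or $\bot$ if there is none.

Consider the first raised label contained in $\sigma$ that is defined at $j$, if any. By $(\ast)$, the process raising it did not have $j$ in its label after taking the unions. So the label is raised by a $\sigma$-step that applies $\mathit{stick}(\sigma(j))$ to $j$. No other $\sigma$-stick to $j$ is placed earlier, since each either raises such a label or, by $(\ast)$, scans after one has been raised.

Therefore, some stick to $j$ is placed before $u$ if and only if $U(u)$ is defined at $j$. In that case, the first one has argument $\sigma(j)=\tau(j)$. So the response is again correct. ∎

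**Lemma 5.5.** *The simulation solves obstruction-free $n$-valued $2^s$-set agreement.*

*Proof.* If a process decides with label $\tau$, choose a total function $\sigma\supseteq\tau$. All its simulated steps are $\sigma$-steps, so it makes the same decision in the execution of $\mathcal A$ given by Lemma 5.4. At most one value is decided in that execution, and it is an input. There are $2^s$ choices of $\sigma$, so at most $2^s$ values are decided.

Suppose a process runs alone forever from a reachable configuration without deciding. Its scans terminate, so it simulates infinitely many steps. Its label changes at most $s$ times. Apply Lemma 5.4 with a total function $\sigma$ containing its final label. This gives an execution of $\mathcal A$ that ends with an infinite solo run in which the process does not decide. This contradicts the obstruction-freedom of $\mathcal A$. ∎

**Theorem 5.6.** *If $n$-consensus is solved using $s$ locations supporting $\mathcal J$, then $(s+1)6^s\ge n$. Hence $\mathcal{SP}(\mathcal J,n)=\Theta(\log n)$.*

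*Proof.* If $2^s\ge n$, the inequality is immediate. Otherwise, Lemma 5.5 and Theorem 5.3 give $(s+1)3^s\ge n/2^s$. The upper bound was given at the start of this subsection. ∎

That upper bound never applies both write and stick to one location. So a memory with some registers and some sticky bits solves $n$-consensus in $O(\log n)$ locations, although either kind alone needs $\Theta(n)$. In the sense analogous to Jayanti's [Jay93], the space hierarchy is not robust.

## 6 Conclusions and Future Work

On constant-size words, all writable sets of single-location instructions lie at the same level of the space hierarchy. Registers need linear space to reach agreement, even on one bit. Bounded instructions need linear space to transfer a valid input, even when agreement is easy. Read/write bits overcome both obstacles in linear space, and a large state adds to this cost instead of multiplying it.

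The exact dependence on word size remains open. With $q$ values per location, the best instruction set needs between $\Omega(n/q^2)$ and $O(\lceil n/q\rceil)$ locations. In particular, we do not know whether constantly many words of $\frac12\log_2 n$ bits can suffice.

Our general upper bound requires a writable instruction set. It would be interesting to know whether $O(n)$ locations also suffice for read together with addition modulo a constant. Our lower bound treats locations independently, so it does not cover instructions that access several locations atomically.

Finally, the proof of Theorem 5.6 uses the fact that a location never returns to $\bot$. Does the $\Omega(\log n)$ bound hold for unbounded registers combined with any fixed bounded instruction set?
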